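# Stability of the Newton-Raphson Controller with a Periodic Prediction Horizon for Integrator Chains of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the fixed-input flat predictor and a constant prediction horizon, the Statical (infinitely fast) Newton-Raphson Controller stabilizes a chain of $p$ integrators only if $p\le4$. We prove that this limit disappears when the horizon varies with time. Every finite family of chains is exponentially stabilized by one smooth periodic horizon, although for $p\ge5$ all convex combinations of the frozen loops are unstable. For $p\ge5$, the infimum of the relative variation of a stabilizing horizon lies between two constant multiples of $p^{-1/2}$. For nonlinear systems that are globally equivalent to integrator chains by static feedback, the asymptotic error of the true output is of order $p+1$ in the horizon, provided that the reference has a bounded derivative of that order. The Dynamical Controller approaches this accuracy as its speed grows, for compact sets of initial conditions and references that are also bounded with bounded slope. The proofs establish existence, and do not bound the period or the transients.

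## I. Introduction

The Newton-Raphson Controller of Wardi et al. [2] is a tracking method with a small computational cost. It predicts the output $T$ seconds ahead with the input frozen, and adjusts the input by a Newton flow until the prediction meets the reference. Niu, Wardi and Abdallah [1] applied it to differentially flat systems [5], computing the prediction in the flat coordinates. When the flat system is a chain of $p$ integrators, their stability criterion holds for $p\le4$, and they note that the controller fails at $p=5$.

Sabry and Notomista [3] reach the same limit. The relevant polynomial is a section of the exponential series, which is Hurwitz only up to degree four. For longer chains they suggest assigning asymptotically stable dynamics to the flat system. A similar limit occurs in closed-form predictive control, where it is removed by including input derivatives in the prediction [4]. Both remedies change the predictor. The first also loses accuracy, as we explain in Section V.

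The predictor in [1] may depend on time, but its horizon is held constant. We ask whether the number four belongs to the predictor or only to the constant horizon. In other words, can a preassigned function $T(t)$ stabilize a chain that no value of $T$ stabilizes, and how much must it vary? We have not found this question in the literature.

The analysis has three parts. First, we prove that one smooth periodic horizon stabilizes any finite family of chains under the Statical Controller (Corollary 1). Second, we study the infimum $\delta_p$ of $\sup T/\inf T-1$ over all horizons, periodic or not, that stabilize $p$ integrators. Corollary 2 gives absolute constants $c_1,c_2>0$ such that

$$\frac{c_1}{\sqrt p}\le\delta_p\le\frac{c_2}{\sqrt p},\qquad p\ge5 .$$

Thus the required variation tends to zero as the chain gets longer. Third, we bound the true tracking error for nonlinear plants that are globally equivalent to such chains (Propositions 5 and 6).

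Stabilization by varying a parameter is the subject of vibrational control [6], stabilization by noise [7] and Brockett's problem [8]. As in [6] and [7], we redistribute a negative trace among the modes. Here, however, one scalar enters all the feedback gains in a prescribed way. Our redistribution step adapts the mixing of Lyapunov exponents that goes back to Mañé and was developed in [9], [10]. The use of controllability on projective space follows [11], [12]. The main new work is to show that the horizon alone can do the mixing, and to find the order of the smallest variation that suffices.

## II. Tracking Control with a Time-Varying Horizon

Consider the system $\dot x=f(x,u)$, $y=h(x)$, with $x\in\mathbb R^N$ and $u,y\in\mathbb R^M$.

**Assumption 1**: There is a $C^2$ diffeomorphism $(x,u)\mapsto(z,v)=(\Phi(x),\Gamma(x,u))$ of $\mathbb R^{N+M}$, fixing the origin, that transforms the system into $M$ chains $y_l^{(p_l)}=v_l$. The flat state $z$ consists of the derivatives $y_l^{(i)}$, $0\le i<p_l$.

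For one chain of order $p$, write $z=(z_0,\dots,z_{p-1})^\top$ and $\dot z=Az+Bv$, $y=Cz$. Here $A$ is the upper shift matrix, $B=(0,\dots,0,1)^\top$ and $C=(1,0,\dots,0)$. The fixed-input flat prediction with horizon $\tau$ is

$$q(\tau;z,v)=\sum_{i=0}^{p-1}z_i\frac{\tau^i}{i!}+v\frac{\tau^p}{p!}=\frac{\tau^p}{p!}(v-K_\tau z),\qquad K_\tau:=-\frac{p!}{\tau^p}Ce^{\tau A}.\tag{1}$$

Let $g(x,u,t)$ be the vector of these predictions, one for each chain, at $\tau=T(t)$. Following [1], the *Statical Newton-Raphson Controller* (SNRC) solves $g(x,u,t)=r(t+T(t))$ for $u$. The *Dynamical Newton-Raphson Controller* (DNRC) is

$$\dot u=-\alpha\Big(\frac{\partial g}{\partial u}\Big)^{-1}\big(g(x,u,t)-r(t+T(t))\big).\tag{2}$$

Under the SNRC with $r=0$, each chain obeys

$$\dot z=(A+BK_{T(t)})z,\qquad\text{that is,}\qquad\sum_{i=0}^p\frac{T(t)^i}{i!}y^{(i)}(t)=0.\tag{3}$$

**Definition 1**: A *schedule* is a measurable function $T(t)$ with values in a compact subinterval of $(0,\infty)$. Its *depth* is $\sup T/\inf T-1$. It *stabilizes order $p$* if all solutions of (3) tend to zero. The infimum of the depths of such schedules is $\delta_p$.

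For a periodic schedule, the convergence is automatically exponential. Replacing $T(t)$ by $\theta T(t/\theta)$ only rescales time in (3).

For constant $T$, the eigenvalues of (3) are $s/T$, where $s$ runs over the roots of

$$e_p(s):=\sum_{i=0}^p s^i/i! .$$

These roots are simple and sum to $-p$. They satisfy $|s|\le p$ by the Eneström-Kakeya theorem. For even $p$ none is real. For odd $p$ exactly one is real, and it is negative. For odd $p\ge3$, pairing consecutive terms gives $e_p(-p)<0$. Hence all roots satisfy $\operatorname{Re}s>-p$ when $p\ge2$.

A *window* is a compact interval $W\subset(0,\infty)$ of positive length. Let $\mathcal K(W)$ be the convex hull of $\{K_T:T\in W\}$. It has nonempty interior, because $1,T^{-1},\dots,T^{-p}$ are linearly independent.

Let $\mathcal S(W)$ be the set of transition matrices of $\dot z=(A+BK(t))z$ over intervals $[0,L]$, $L\ge0$, for piecewise continuous $K(t)\in\mathcal K(W)$. This set is a path-connected semigroup. We need three standard facts.

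**Lemma 1**: Let $W$ be a window.

1. A matrix of $\mathcal S(W)$ generated on $[0,L]$ is a limit of transition matrices of (3) for piecewise constant horizons $[0,L]\to W$.
2. Suppose that, for each of finitely many orders, the same horizon $[0,L]\to W$ gives a transition matrix of spectral radius less than one. Then a smooth periodic schedule in $W$ stabilizes all these orders.
3. No nonzero polynomial in the matrix entries vanishes on $\mathcal S(W)$.

**Proof**: Transition matrices depend continuously on the gain in $L^1$. For 1, approximate the gain by a piecewise constant one and apply the Lie product formula to each convex combination. For 2, approximate the horizon by a smooth one that equals one fixed value near both endpoints, and repeat it.

For 3, suppose that a polynomial vanishes on the products $\prod_ie^{t_i(A+BK_i)}$ with $t_i>0$ and $K_i\in\mathcal K(W)$. By analyticity it vanishes for all real $t_i$ and all rows $K_i$. These products form the connected group whose Lie algebra is generated by $A$ and all $BK$. Since $[A,A^iBK]=A^{i+1}BK-A^iBKA$, this algebra contains every $A^iBK$, hence every matrix. The polynomial therefore vanishes on an open set. ∎

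## III. Stability Analysis for the Statical Controller

We first show that the averaged loop, which describes a fast dither of the horizon, is unstable.

**Lemma 2**: For $p\ge5$, every convex combination of the matrices $A+BK_T$ has an eigenvalue with positive real part.

**Proof**: Let $m_j$ be the corresponding mean of $T^{-j}$. The characteristic polynomial is

$$\chi_p(s)=\sum_{j=0}^p\frac{p!}{(p-j)!}m_js^{p-j},$$

and $\chi_p'=p\chi_{p-1}$. Suppose that all its roots lie in the closed left half-plane. By the Gauss-Lucas theorem, so do the roots of $\chi_5$. Apply the Hermite-Biehler theorem to $\chi_5(s+\eta)$ and let $\eta\downarrow0$. It follows that the odd part $s(s^4+20m_2s^2+120m_4)$ has only imaginary roots. This requires $400m_2^2\ge480m_4$, contradicting $m_4\ge m_2^2$. ∎

We will instead move expanded directions into contracted ones. Put $\bar p:=2\lfloor p/2\rfloor$.

**Definition 2**: A window $W$ is *mixing for order $p\ge2$* if the following holds for every $1\le j<\bar p$. For all subspaces $E,F\subset\mathbb R^p$ of dimensions $j$ and $p-j$, there is $G\in\mathcal S(W)$ with $GE\cap F\ne\{0\}$.

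Enlarging $W$ preserves this property. So does dilating $W$, which conjugates $\mathcal S(W)$ by a diagonal matrix. The next proof is a version of the exponent-mixing argument of [9], [10].

**Proposition 1**: If $W$ is mixing for each order in a finite set $\mathcal P\subset\{2,3,\dots\}$, then one smooth periodic schedule with values in $W$ stabilizes all orders in $\mathcal P$.

**Proof**: Call a piecewise constant function $w:[0,L]\to W$, $L>0$, a *word*. Let $H$ be its transition matrix in order $p$. Denote the moduli of the eigenvalues of $H$ by $e^{L\lambda_1}\ge\dots\ge e^{L\lambda_p}$. Set $\sigma_0=0$ and

$$\sigma_j(w):=\lambda_1+\dots+\lambda_j=L^{-1}\log\operatorname{sr}(\wedge^jH),$$

where $\operatorname{sr}$ is the spectral radius.

Fix $p\in\mathcal P$, $1\le j<\bar p$ and $\eta>0$. We claim that there is a word $w'$ with

$$\sigma_j(w')\le\tfrac12\big(\sigma_{j-1}(w)+\sigma_{j+1}(w)\big)+\eta,\tag{4}$$

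for which every other $\sigma_i$, in every order of $\mathcal P$, increases by at most $\eta$.

Let $\gamma=\lambda_j-\lambda_{j+1}$, so that the mean in (4) equals $\sigma_j-\gamma/2$. If $\gamma=0$, take $w'=w$. Otherwise let $E$ and $F$ be the invariant subspaces of $H$ for its $j$ largest eigenvalues and for the others. Choose $G$ as in Definition 2, generated on $[0,L_G]$.

The matrix $\wedge^jH$ has a simple dominant eigenvalue $\nu$, with $|\nu|=e^{L\sigma_j}$, and

$$\wedge^jH^n=\nu^n(\Pi+Z_n),\qquad\|Z_n\|\le e^{-nL\gamma+o(n)}.$$

The projector $\Pi$ has range $\wedge^jE$. Its kernel consists of the $j$-vectors whose exterior product with $\wedge^{p-j}F$ is zero. Thus $GE\cap F\neq\{0\}$ gives $\Pi(\wedge^jG)\Pi=0$. The leading term of the square of $\wedge^j(GH^n)$ therefore vanishes, and

$$\operatorname{sr}\big(\wedge^j(GH^n)\big)\le e^{nL(\sigma_j-\gamma/2)+o(n)}.\tag{5}$$

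For each $n$, use Lemma 1 to replace $G$ by a word $w_n$ on $[0,L_G]$, so accurately that (5) persists up to a factor 2. Let $w'$ consist of $n$ copies of $w$ followed by $w_n$. The transition matrices of $w_n$, in all orders of $\mathcal P$, are bounded independently of $n$. By Gelfand's formula, $\limsup_n\sigma_i(w')\le\sigma_i(w)$ for every index and order. A large $n$ proves the claim.

Now start from a constant word $T_0$. For even $p$ we have $\sigma_{\bar p}=-p/T_0<0$. For odd $p$ we have $\sigma_{\bar p}=(-p-\min\operatorname{Re}s)/T_0<0$, the minimum being over the roots of $e_p$.

Call the replacement of $\sigma_j$ by the exact mean of its neighbors an *ideal step*. Repeating these steps cyclically for $1\le j<\bar p$ is the Gauss-Seidel iteration for a discrete Dirichlet problem. It converges to $\sigma_j=j\sigma_{\bar p}/\bar p$. Hence some finite number $n_1$ of ideal steps makes $\sigma_1$ negative in all orders of $\mathcal P$.

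Ideal steps preserve componentwise inequalities and commute with adding a constant. Applying the claim $n_1$ times therefore gives a word whose values exceed the ideal ones by at most $n_1\eta$. For small $\eta$, this word has $\sigma_1<0$ in every order. Lemma 1 completes the proof. ∎

**Proposition 2**: For every $p\ge2$, some window is mixing for order $p$.

**Proof**: Let $\mathcal S$ be the union of all $\mathcal S(W)$. Its closure $\bar{\mathcal S}$ is a semigroup. Since $K_T\to0$ as $T\to\infty$, the gains $\eta K_T$ with $0\le\eta\le1$ generate elements of $\bar{\mathcal S}$. In particular, $e^{tA}\in\bar{\mathcal S}$ for $t\ge0$.

Since $T^pK_T/p!\to-C$ as $T\to0$, the same is true of every gain $-cC$ with $c>0$. Applying the gain $-cC/t$ for a time $t\downarrow0$ gives $I-cBC\in\bar{\mathcal S}$.

Let $\Delta_j(G)$ be the determinant of the lower left $j\times j$ block of $G$. It is unchanged when $G$ is multiplied on either side by $e^{tA}$. Jacobi's identity gives

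$$\Delta_j(G)=\pm\det G\cdot\Delta_{p-j}(G^{-1}),\tag{6}$$

with a sign depending only on $p$ and $j$.

*Step 1: $\Delta_j$ takes both signs on $\bar{\mathcal S}$ for $1\le j<\bar p$.* For $G=(I-cBC)e^A(I-cBC)$, which has determinant one,

$$\Delta_1(G)=-2c+\frac{c^2}{(p-1)!},\qquad\Delta_1(G^{-1})=2c+\frac{(-1)^{p-1}c^2}{(p-1)!}.$$

Varying $c>0$ settles $j=1$, and by (6) it settles $j=p-1$ for even $p$.

Let $2\le j\le p-2$ and $k=\min(j,p-j)$. Choose $0\le t_1<\dots<t_k$ and distinct $\xi_1,\dots,\xi_k>t_k$. Put $T_i=\xi_i-t_i$. Apply the gain $\eta K_{T_i}$ on $[t_i,t_i+d]$ and the zero gain elsewhere in $[0,L]$, where $d>0$ is small. As $\eta\to0$, the transition matrix is $G=e^{LA}(I+\eta X_d+O(\eta^2))$, where

$$\lim_{d\to0}\frac{X_d}{d}=X:=-\sum_{i=1}^k\frac{p!}{T_i^p}\,e^{-t_iA}B\,Ce^{\xi_iA}.$$

Since $k\le p/2$, the lower left $k\times k$ block of $I$ is zero. Hence

$$\Delta_k(G^{\pm1})=(\pm\eta)^k\Delta_k(X_d)+O(\eta^{k+1}).$$

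The last $k$ entries of $e^{-tA}B$ are the numbers $(-t)^i/i!$, $i<k$. The first $k$ entries of $Ce^{\xi A}$ are $\xi^i/i!$. Two Vandermonde determinants give

$$\Delta_k(X)=c_{p,k}\prod_iT_i^{-p}\prod_{a<b}(t_b-t_a)(\xi_b-\xi_a),\qquad c_{p,k}\ne0.$$

Exchanging the look-ahead instants $\xi_1$ and $\xi_2$ reverses this sign. Take $d$ small, then $\eta$ small, and use (6) if $j>p/2$. This proves Step 1.

*Step 2: arbitrary subspaces.* Fix basis matrices $\mathbf E,\mathbf F$ of $E,F$, and let $D(G)=\det[G\mathbf E\ \ \mathbf F]$. This is a linear function of $\wedge^jG$.

A minor of $e^{tA}$ is a constant times $t$ raised to the sum of its column indices minus the sum of its row indices. Among minors of size $j$, the largest exponent is $j(p-j)$. It occurs only in the upper right minor, which is a nonzero Wronskian of monomials. Therefore, as $t\to\infty$,

$$D(G_2e^{tA}Ge^{tA}G_1)=t^{2j(p-j)}\big(c\,D_2(G_2)\,\Delta_j(G)\,D_1(G_1)+o(1)\big),\qquad c\neq0 .$$

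Here $D_1(G_1)$ is the determinant of the last $j$ rows of $G_1\mathbf E$. The number $D_2(G_2)$ is the determinant of the first $j$ columns of $G_2$ together with $\mathbf F$. By Lemma 1, both are nonzero for suitable $G_1,G_2\in\mathcal S$.

By Step 1, $D$ takes both signs on $\bar{\mathcal S}$, hence on $\mathcal S(W)$ for some $W$. The same two matrices give opposite signs for all nearby pairs $(E,F)$. By compactness of the Grassmannians, one window serves all pairs and all $j$. Since $\mathcal S(W)$ is connected, $D$ vanishes at some $G\in\mathcal S(W)$, and then $GE\cap F\ne\{0\}$. ∎

Order one is stabilized by every schedule. Propositions 1 and 2 thus give our first main result.

**Corollary 1**: For every finite set of orders, there is a smooth periodic schedule for which (3) is exponentially stable in all these orders.

## IV. Analysis of the Modulation Depth

We begin with the lower bound. It uses the classical limit of $e_p$ near $s=p$ in terms of the complementary error function [13]. We derive the form that we need.

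**Proposition 3**: There is $c_1>0$ such that $\delta_p\ge c_1/\sqrt p$ for all $p\ge5$.

**Proof**: Let $\psi(s)=p!\,e_p(s)/s^p$. By Lemma 2, there is $\mu>0$ such that $e_p$ has a root to the right of the line $\operatorname{Re}s=\mu$ and none on it. For any such $\mu$, put

$$\mathcal M:=\sup\big\{|s\psi'(s\tau)/\psi(s)|:\ \operatorname{Re}s=\mu,\ \tau\ge1\big\}.$$

This number is finite, since $\psi$ is a polynomial in $1/s$ with constant term one. We claim that $\delta_p\ge1/\mathcal M$.

Suppose that a schedule of depth $\varepsilon<1/\mathcal M$ stabilizes order $p$. By scaling and Lemma 1, we may take it smooth and $L$-periodic, with values in $[1,1+\varepsilon]$. Deform it linearly to the constant schedule 1. The spectral radius of the monodromy matrix goes from below 1 to above $e^{\mu L}$. Some intermediate schedule $T(t)$ therefore has a nonzero complex Floquet solution

$$y(t)=\sum_{n\in\mathbb Z}y_ne^{s_nt},\qquad s_n=\mu+i\omega+2\pi in/L,$$

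with rapidly decreasing coefficients. Equation (3) says that

$$Q(t,\tau):=\sum_ny_ns_n^p\,\psi(s_n\tau)\,e^{2\pi int/L}$$

vanishes at $\tau=T(t)$. Thus $|Q(t,1)|\le\int_1^{1+\varepsilon}|\partial_\tau Q(t,\tau)|\,d\tau$. Minkowski's inequality and Parseval's identity give

$$\|Q(\cdot,1)\|_2\le\varepsilon\mathcal M\,\|Q(\cdot,1)\|_2 .$$

Hence all $y_n$ vanish, a contradiction. This proves the claim, and in particular $\delta_p>0$ for each $p\ge5$.

It remains to obtain $\mathcal M=O(\sqrt p)$ for large $p$. Write $s=p+\sqrt p\,\zeta$, and define

$$\kappa_p(u):=\Big(1+\frac u{\sqrt p}\Big)^pe^{-\sqrt p\,u}=\exp\Big(-\int_0^u\frac{x\,dx}{1+x/\sqrt p}\Big),\qquad J_p(\zeta):=\int_0^\infty\kappa_p(u)e^{-\zeta u}du .$$

For $\operatorname{Re}s>0$ we have $\psi(s)=s\int_0^\infty(1+x)^pe^{-sx}dx$ and $\psi'=(1-p/s)\psi-1$. Therefore

$$\psi(s)=\frac s{\sqrt p}J_p(\zeta),\qquad\psi'(s)=\zeta J_p(\zeta)-1.\tag{7}$$

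As $p$ increases, $\kappa_p$ decreases to $e^{-u^2/2}$. The Laplace transform of this limit is $J(\zeta)=\sqrt{\pi/2}\,e^{\zeta^2/2}\operatorname{erfc}(\zeta/\sqrt2)$. The entire function $\operatorname{erfc}$ has zeros [14, §7.13(ii)]. Fix $a>0$ such that $J$ has a zero in $\operatorname{Re}\zeta>-a$ and none on $\operatorname{Re}\zeta=-a$.

By dominated convergence, $J_p\to J$ uniformly on $\operatorname{Re}\zeta\ge-a$. Also $\kappa_p(0)=1$, $\kappa_p'(0)=0$, $|\kappa_p'|\le u\kappa_p$ and $|\kappa_p''|\le(1+u^2)\kappa_p$. Integrating by parts once and twice gives, uniformly for large $p$,

$$|\zeta J_p(\zeta)-1|\le\frac{k_1}{1+|\zeta|}\qquad(\operatorname{Re}\zeta\ge-a).\tag{8}$$

On the line $\operatorname{Re}\zeta=-a$ we then have $|J_p(\zeta)|\ge k_2/(1+|\zeta|)$ with $k_2>0$. This follows from (8) for large $|\zeta|$ and from uniform convergence elsewhere.

By Hurwitz's theorem, $\mu=p-a\sqrt p$ is a valid choice for large $p$. If $\operatorname{Re}s=\mu$ and $\tau\ge1$, then $\operatorname{Re}s\tau\ge\mu$ and $|\operatorname{Im}s\tau|\ge|\operatorname{Im}s|$. Equations (7) and (8) now give $\mathcal M=O(\sqrt p)$. ∎

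For the upper bound, define

$$R(w):=1-e^{-w}e_p(w)=\frac{w^{p+1}e^{-w}}{p!}\varphi(w),\qquad\varphi(w):=\int_0^1u^pe^{w(1-u)}du.\tag{9}$$

The second equality follows from $R'=w^pe^{-w}/p!$. We will use the theorem of Saff and Varga [15] that $e_p$ has no root $x+iy$ with $x>-1$ and $y^2\le4(x+1)$. We also need the following fact, proved by the boundary-point method of Jack [16].

**Lemma 3**: In the disk $|w|\le p$, the modulus $|R(w)|$ increases strictly along each ray from the origin. Moreover, $|R(w)|<1$ for $|w|\le p/4$.

**Proof**: We have $wR'/R=1/\varphi$ and $w\varphi'+(p+1-w)\varphi=1$. It suffices to show that $\operatorname{Re}\varphi>0$ in the disk, and this holds at $0$. Otherwise, take a point $w_0$ of least modulus with $\operatorname{Re}\varphi(w_0)=0$. It minimizes $\operatorname{Re}\varphi$ on $|w|\le|w_0|$, so $w_0\varphi'(w_0)$ is real and nonpositive. Then $\varphi(w_0)$ is a positive multiple of $1/(p+1-w_0)$, which has positive real part. This is a contradiction.

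For $|w|\le p/4$, we have $|R(w)|\le e^{|w|}|w|^{p+1}/(p+1)!\le(e^{5/4}/4)^{p+1}<1$. ∎

**Proposition 4**: For all sufficiently large $p$, the window $W=[1-\varepsilon,1+\varepsilon]$ with $\varepsilon=10^4/\sqrt p$ is mixing for order $p$.

The proof steers the fastest-growing mode into every oscillatory mode. Modes that oscillate within the window are joined by continuity. The others are reached by a square-wave input, constructed backward in time.

**Proof**: Throughout, $p$ is large. Put

$$\ell=100/\sqrt p,\qquad\tau_1=1-\varepsilon/2,\qquad W_1=[1-\varepsilon,\tau_1].$$

The interval $W_1$ has length $50\ell$.

*Step 1: admissible trajectories.* Call a trajectory of $\dot z=Az+Bv$, with $v$ piecewise continuous, *admissible* if $q(\cdot\,;z(t),v(t))$ takes both signs on $W$ at every time. This is also required of the one-sided limits of $v$. Write $z\to z'$ if an admissible trajectory of positive duration leads from $z$ to a nonzero multiple of $z'$.

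By (1), admissibility means that $K_Tz<v<K_{T'}z$ for some $T,T'\in W$. Locally in time, $v=K(t)z$ for a piecewise continuous convex combination $K(t)$ of these two gains. Thus $z\to z'$ implies that $Gz$ is a multiple of $z'$ for some $G\in\mathcal S(W)$.

The relation is transitive. It is also open in $(z,z')$. Indeed, by controllability, small changes of the endpoints require only uniformly small changes of the trajectory and its input.

Call $z$ *recurrent* if $z\to z$. By openness and transitivity, any two points of a connected set of recurrent states are related in both directions.

*Step 2: fast modes.* For $\operatorname{Im}s>0$, let $P_s$ be the punctured plane of states of the signals $y=\operatorname{Re}(ce^{st})$, $c\ne0$. Along such a signal,

$$q(\tau)=\operatorname{Re}\big[ce^{s(t+\tau)}(1-R(s\tau))\big].$$

Define

$$\Sigma:=\{s:\ \operatorname{Im}s\ge1/(4\ell),\ |\tau_1s|\le p,\ |R(\tau_1s)|<1\}.$$

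Let $s\in\Sigma$. Lemma 3 gives $\operatorname{Re}(1-R(s\tau))>0$ on $W_1$. Since $50\ell\operatorname{Im}s>2\pi$, the factor $ce^{s(t+\tau)}$ takes both a positive and a negative real value on $W_1$. So the signal is admissible, and every point of $P_s$ is recurrent.

By Lemma 3, $\Sigma$ contains the nonempty convex set

$$\Sigma_0=\{s:\ \operatorname{Im}s\ge1/(4\ell),\ |\tau_1s|\le p/4\}.$$

Fix a state $z_*\in P_{s_0}$ with $s_0\in\Sigma_0$. Call $s\in\Sigma$ *fast* if $\operatorname{Im}s\ge1/\ell$. For fast $s$, the segment from $s$ to $s/4$ lies in $\Sigma$ and ends in $\Sigma_0$. Hence

$$z\to z_*\ \text{ and }\ z_*\to z\qquad\text{for all fast }s\text{ and all }z\in P_s.\tag{10}$$

A root of $e_p$ satisfies $R(s)=1$. By Lemma 3, every root with $\operatorname{Im}s\ge1/\ell$ is fast.

*Step 3: slow roots.* Let $s=-\lambda+i\omega$ be a root with $0<\omega<1/\ell$. Since $p/4<|s|\le p$, we have $p/5\le|\lambda|\le p$. The Saff-Varga theorem excludes $\lambda<0$. In particular, all roots in the open first quadrant are fast.

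Let $\vartheta=\arctan(\omega/\lambda)$. By (9),

$$1=R(s)=\frac{(-|s|)^{p+1}}{p!}\int_0^1u^pe^{\lambda u}e^{-i((p+1)\vartheta+\omega u)}du .$$

The integral cannot be real if $(p+1)\vartheta+\omega\le\pi$. Therefore

$$\omega\big(1+(p+1)/\lambda\big)>\pi,\qquad\text{and so}\qquad\omega>1/4.\tag{11}$$

Put $\Lambda(\tau):=p!\,e^{-\lambda\tau}(\lambda\tau)^{-p}$. For $w=\tau(-\lambda+i\omega')$ with $0\le\omega'\le\pi/\ell$, equation (9) gives

$$\Lambda(\tau)|R(w)|=|w\varphi(w)|\,(1+\omega'^2/\lambda^2)^{p/2}.\tag{12}$$

The last factor lies in $[1,2]$, because $\ell^2\lambda^2\ge400p$. Also $|w\varphi(w)|\le1$ when $|w|\le p$. From $e^{-\lambda u}\ge(1-u)^p$ and $\cos x\ge1-x$ we obtain

$$\operatorname{Re}\varphi(s)=\int_0^1(1-u)^pe^{-\lambda u}\cos\omega u\,du\ge\frac1{2p+1}-\frac{\omega}{p^2}\ge\frac1{3p}.$$

Taking $w=s$ in (12) yields $1/12\le\Lambda(1)\le2$. Since $\tau^p\Lambda(\tau)$ is decreasing and $p\varepsilon=10^4\sqrt p$, it follows that

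$$\Lambda\ge p\ \text{ on }W_1,\qquad\Lambda(1+\varepsilon)\le1/p.\tag{13}$$

The point $s':=-\lambda+i\pi/\ell$ satisfies $|\tau_1s'|\le p$. By (12) and (13), $|R(\tau_1s')|\le2/p$. Hence $s'$ is fast.

*Step 4: trajectories determined by their future.* For a piecewise continuous $b:\mathbb R\to[-1,1]$, consider the trajectory

$$v(t)=e^{-\lambda t}b(t),\qquad y(t)=-\int_t^\infty\frac{(t-t')^{p-1}}{(p-1)!}v(t')\,dt'.\tag{14}$$

Let $Y+p/\lambda$ have the Gamma distribution with shape $p$ and rate $\lambda$, and put $a(t):=\mathbb E\,b(t+Y)$. Then $\mathbb EY=0$ and $\mathbb EY^2=p/\lambda^2\le\ell^2/400$.

Substitute (14) into (1) and split the integral at $t'=t+\tau$. This gives

$$\frac{p!\,e^{\lambda t}}{\tau^p}q(\tau)=b(t)-\frac p\tau\int_0^\tau\Big(1-\frac x\tau\Big)^{p-1}e^{-\lambda x}b(t+x)\,dx+(-1)^p\Lambda(\tau)\,a\Big(t+\tau+\frac p\lambda\Big).\tag{15}$$

For $\tau\in W$, the middle term has modulus at most $p/(p-1+\lambda\tau)\le0.9$.

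Divide the line into *cells* $[n\ell,(n+1)\ell)$ with centers $\bar t_n=(n+\frac12)\ell$. Let $n_0$ be the integer nearest to $(1-3\varepsilon/4+p/\lambda)/\ell$. For $t$ in the closure of cell $n$,

$$|k-n-n_0|\le2\quad\Longrightarrow\quad\bar t_k=t+\tau+p/\lambda\ \text{ for some }\tau\in W_1.\tag{16}$$

If $b$ equals a constant $b_k=\pm1$ on cell $k$, Chebyshev's inequality gives $b_k\,a(\bar t_k)\ge0.98$, whatever $b$ is elsewhere.

Let $b_\square$ equal $(-1)^n$ on cell $n$, and let $z_\square$ be its state at time zero. The bound $(-1)^ka(\bar t_k)\ge0.98$ holds for $b_\square$. It holds for $\sin(\pi t/\ell)$ too, since $\mathbb E\cos(\pi Y/\ell)\ge1-\pi^2/800$. Hence it holds for all convex combinations of the two.

By (13), (15) and (16), the corresponding trajectories are admissible. Their states are recurrent, since $b$ is periodic. The sine gives a state in $P_{s'}$. Step 1 and (10) now show that $z_*\to z_\square$.

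*Step 5: from the square wave to the slow mode.* Set $b(t)=\cos\omega t$ for $t\ge0$, so that $z(0)\in P_s$. On each cell $n<0$ we will choose a constant value $b_n=\pm1$. Put $\beta=\omega\ell$. Then $\ell/4<\beta<1$ by (11).

For $k\ge0$, whatever these choices are,

$$|a(\bar t_k)-\cos\omega\bar t_k|\le|\mathbb Ee^{i\omega Y}-1|+2\,\mathbb P(Y<-\bar t_k)\le\frac{\beta^2}{800}+\frac{\ell^2}{200\,\bar t_k^{\,2}}.$$

If $\omega\bar t_k\le1$, this gives $a(\bar t_k)\ge1/2$. Otherwise the error is at most $\beta^2/160$.

Give cell $k\ge0$ the *mark* $\varsigma_k=\operatorname{sign}\cos\omega\bar t_k$ whenever $|\cos\omega\bar t_k|\ge\sin(\beta/2)$. Give cell $k<0$ the mark $\varsigma_k=b_k$. Of any two consecutive cells, at least one is marked. The estimates above show that every marked cell satisfies

$$\varsigma_k\,a(\bar t_k)\ge\beta/4\ge2/p.\tag{17}$$

Call a value $b_n$ *allowed* if $(-1)^{p-1}b_n$ is the mark of some cell $k$ with $|k-n-n_0|\le2$. These cells lie to the right of cell $n$, and at least one value is always allowed.

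An allowed value makes the trajectory admissible on cell $n$. To see this, multiply (15) by $b_n$. At $\tau=1+\varepsilon$, the result is at least $0.1-1/p>0$. At the point $\tau\in W_1$ given by (16), it is at most $1.9-2<0$, by (13) and (17).

For $n=-1,-2,\dots$ in turn, choose $b_n=(-1)^n$ if this is allowed, and call the cell *good*. Otherwise choose the opposite sign. We claim that all sufficiently negative cells are good.

Let $k\ge0$ satisfy $\pi/2-3\beta/2<\omega\bar t_k\le\pi/2-\beta/2$. Cells $k$ and $k+2$ have opposite marks. By (11), $k\ell<\frac12(1+(p+1)/\lambda)$, whereas $n_0\ell=1+p/\lambda+o(1)$. Hence $k+2<n_0$. Both signs are allowed on the three negative cells $k-n_0$, $k+1-n_0$ and $k+2-n_0$, so these cells are good.

Suppose that all cells with indices in $[n_1,n_2]$ are good, where $n_1<n_2$. Their marks alternate. Both signs are then allowed on all cells with indices in $[n_1-n_0-1,\ n_2-n_0+1]$, so these cells are good as well. Each repetition moves the interval by $n_0$ and lengthens it by two. The intervals eventually overlap, which proves the claim.

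Thus $b=b_\square$ in the distant past. By dominated convergence in (14), $e^{\lambda t}z(t)$ tends to $z_\square$ along $t=-2n\ell$, $n\to\infty$. Openness gives $z_*\to z(-2n\ell)$ for large $n$. Therefore $z_*\to z(0)\in P_s$.

*Step 6: conclusion.* Let $U^+$ be the set of nonzero multiples of the vectors $Gz_*$, $G\in\mathcal S(W)$. Let $U^-$ be the set of states that some $G\in\mathcal S(W)$ maps to a nonzero multiple of $z_*$.

The interior of $U^+$ contains $P_s$ for every root $s$ with $\operatorname{Im}s>0$. For fast roots this follows from (10) and openness. For slow roots it follows from Step 5, because the flow of $A+BK_1$ maps $U^+$ into itself and turns $z(0)$ through all directions of $P_s$. By (10), the interior of $U^-$ contains $P_s$ whenever $\operatorname{Re}s>0$ as well. By Lemma 2, this covers the roots of largest real part.

Choose $K\in\mathcal K(W)$ close to $K_1$ such that the eigenvalues of $A+BK$ are simple and have distinct real parts, apart from conjugate pairs. This condition is generic, and $\mathcal K(W)$ is the closure of its interior. The matrix $A+BK$ has $\bar p/2$ conjugate pairs. Their punctured invariant planes lie in the interior of $U^+$, and the dominant one also lies in the interior of $U^-$.

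Let $E,F$ be as in Definition 2, and take $0\ne z\in E$. By Lemma 1, some element of $\mathcal S(W)$ gives $z$ a nonzero component in the dominant plane. The flow of $A+BK$ then carries it into $U^-$.

Since $\dim F>p-\bar p$, some nonzero $z'\in F$ lies in the sum of the invariant planes. Under the backward flow its direction approaches one of these planes, so it enters $U^+$. Composing these motions through $z_*$ gives $G\in\mathcal S(W)$ with $Gz\in F$. ∎

**Corollary 2**: There are absolute constants $c_1,c_2>0$ such that $c_1/\sqrt p\le\delta_p\le c_2/\sqrt p$ for all $p\ge5$. Moreover, every finite set of orders with smallest element $p$ is stabilized by one smooth periodic schedule of depth at most $c_2/\sqrt p$.

**Proof**: Use Proposition 4 for large orders and Proposition 2 for the finitely many others. After dilating and enlarging the windows, we obtain $c_2$ such that $[1,1+c_2/\sqrt p]$ is mixing for every order at least $\max(p,2)$. Now apply Propositions 1 and 3. ∎

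## V. Tracking Analysis for the Statical and Dynamical Controllers

We return to the nonlinear system. Fix a smooth periodic schedule $T_*$ that stabilizes the orders $p_1,\dots,p_M$, as in Corollary 1. We use the horizon $T(t)=\theta T_*(t/\theta)$, whose size is set by $\theta>0$.

**Proposition 5**: Let Assumption 1 hold, and let each $r_l\in C^{p_l+1}$ have a bounded derivative of order $p_l+1$. Under the SNRC, from every initial state,

$$\limsup_{t\to\infty}|y_l(t)-r_l(t)|\le\kappa\,\theta^{p_l+1}\|r_l^{(p_l+1)}\|_\infty,$$

where $\kappa$ depends only on $T_*$ and the orders. If $r_l$ is a polynomial of degree at most $p_l$, the error tends to zero exponentially.

**Proof**: Define the residual $\rho(t):=g(x,u,t)-r(t+T(t))$. Taylor's formula shows that the error $\tilde e=y_l-r_l$ satisfies

$$\sum_{i=0}^{p_l}\frac{T(t)^i}{i!}\tilde e^{(i)}(t)=\rho_l(t)+d_l(t),\qquad|d_l(t)|\le\frac{T(t)^{p_l+1}}{(p_l+1)!}\|r_l^{(p_l+1)}\|_\infty .$$

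In the time variable $t/\theta$, the left side is the exponentially stable equation (3) with schedule $T_*$. Variation of constants gives

$$\limsup|\tilde e|\le\kappa\big(\theta^{p_l+1}\|r_l^{(p_l+1)}\|_\infty+\limsup|\rho_l|\big).\tag{18}$$

Under the SNRC we have $\rho=0$. For the stated polynomials, also $d_l=0$. ∎

For $p\ge5$, no stable law $v=Kz+k_0\,r(t+T)$ with constant $K$, $k_0$ and $T>0$ has this accuracy. Its closed loop is $\chi(d/dt)y=k_0\,r(t+T)$, with $\chi$ monic of degree $p$. Asymptotic tracking of $r=t^p$ forces $\chi(s)=k_0e_p(Ts)$, which is not Hurwitz. This applies in particular to the constant-horizon SNRC built on a linearly pre-stabilized chain.

The passage to finite speed is a standard two-time-scale argument.

**Proposition 6**: Let Assumption 1 hold. Fix $\theta>0$, $\bar r>0$ and a compact set of initial conditions $(x(0),u(0))$. There are $\bar\alpha,\eta>0$ with the following property. If $\alpha>\bar\alpha$, and $r$ is as in Proposition 5 with $\|r\|_\infty,\|\dot r\|_\infty\le\bar r$, then the trajectories under the DNRC (2) exist for all time and are bounded uniformly in $\alpha$. They satisfy

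$$\limsup_{t\to\infty}|y_l(t)-r_l(t)|\le\kappa\big(\theta^{p_l+1}\|r_l^{(p_l+1)}\|_\infty+\eta/\alpha\big).$$

If $r=0$, they converge to the origin exponentially.

**Proof**: The matrix $\partial g/\partial u=\operatorname{diag}(T^{p_l}/p_l!)\,\partial\Gamma/\partial u$ is nonsingular. By (2),

$$\dot\rho=-\alpha\rho+d,\qquad d=\frac{\partial g}{\partial x}f+\frac{\partial g}{\partial t}-(1+\dot T)\,\dot r(t+T).$$

By (1), each chain is the stable system (3) with the additional input $p_l!\,T^{-p_l}(r_l(t+T)+\rho_l)$.

Let $\rho_0$ bound $\|\rho(0)\|$ over all the given data. As long as $\|\rho\|\le\rho_0+1$, the pair $(z,v)$, and hence $(x,u)$, stays in a compact set independent of $\alpha$. On this set $\|d\|\le\eta$ for some $\eta$. For $\alpha>\eta$,

$$\|\rho(t)\|\le\rho_0e^{-\alpha t}+\eta/\alpha<\rho_0+1 .$$

These bounds therefore hold for all time, and (18) gives the tracking estimate.

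If $r=0$, then $d$ vanishes at the origin, and $\|d\|\le k(\|z\|+\|\rho\|)$ on the compact set. Let $z^\top P(t)z$ be a periodic Lyapunov function for the chains (3), with derivative $-\|z\|^2$. Then $V=z^\top P(t)z+\|\rho\|^2$ satisfies

$$\dot V\le-\|z\|^2+k'\|z\|\|\rho\|-(2\alpha-k')\|\rho\|^2,$$

with $k'$ independent of $\alpha$. This form is negative definite for large $\alpha$. ∎

## VI. Conclusions

The limit of four integrators comes from holding the prediction horizon constant. With a periodic horizon, the Statical Controller stabilizes chains of every order with the same predictor and keeps the full order of accuracy of that predictor. For $p\ge5$, the relative variation needed is of exact order $p^{-1/2}$. The stabilizing schedules also serve the Dynamical Controller on globally linearizable flat systems, for compact sets of initial conditions and sufficiently high speed.

These are existence results, and we give no numerical schedule. The constants are not optimized, and the window of Proposition 4 is narrow only for very large $p$. The construction does not control the period, the slope of $T(t)$, the transients or the robustness margin. A short explicit schedule for $p=5$, and the existence of $\lim\sqrt p\,\delta_p$, are left open.
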